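\documentclass[letterpaper]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{mathtools}
\usepackage{hyperref}
\usepackage[T1]{fontenc}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}

\allowdisplaybreaks

\title[Approximate infima in the convex order]{Weak centroids and approximate infima\\ in the convex order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{49Q22, 60E15, 52A21}
\keywords{Weak optimal transport, Weak centroid, Convex order, Lattice, Riesz interpolation}

\begin{document}

\begin{abstract}
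The weak centroid problem has value zero exactly when some measure lies, in convex order, above its first $M$ marginals and below the remaining ones. On the line this can be tested pair by pair, because the convex order is a lattice. We determine how much of this property survives in $\RR^d$. Every family of symmetric integrable probability measures has an infimum in convex order up to a dilation by $Cd^2\log^6(2d)$, and no factor below $\lfloor d^2/4\rfloor$ is possible. Without symmetry there is no bound in terms of the dimension: the optimal factor for $M$ lower measures is exactly $M$, already in the plane. The main tool is a version of John's decomposition of the identity for a chain of convex bodies.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{From weak centroids to the lattice problem for the convex order}
Let $\mathcal P_1(\RR^d)$ be the set of probability measures with finite first moment.
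\begin{definition}
Two measures $\mu,\nu\in\mathcal P_1(\RR^d)$ are in \textit{convex order}, $\mu\cx\nu$, if $\int f\,\dd\mu\leq\int f\,\dd\nu$ for every convex $f:\RR^d\to\RR$.
\end{definition}
Let $\Omega\subset\RR^d$ be compact and convex and let $p\in(1,\infty)$. For $\mu,\nu\in\mathcal P(\Omega)$, the \textit{weak transport cost} of Gozlan, Roberto, Samson and Tetali \cite{grst} is
\begin{gather}\label{Tp}
\mathcal T_p(\nu|\mu)\coloneqq\inf_{X\sim\mu,\,Y\sim\nu}\EE\big|X-\EE[Y|X]\big|^p=\min_{\eta\cx\nu}W_p^p(\mu,\eta).
\end{gather}
Here $W_p$ is the Wasserstein distance, and the second equality is due to Gozlan and Juillet \cite{gj} and to Alfonsi, Corbetta and Jourdain \cite{acj}. Extending the Wasserstein barycenters of Agueh and Carlier \cite{ac} and the one-sided problem of Cazelles, Tobar and Fontbona \cite{ctf}, Krannich \cite{krannich} introduced the \textit{weak centroid problem}
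\begin{gather*}
\mathrm{wC}(\mu_1,\dots,\mu_N)\coloneqq\inf_{\nu\in\mathcal P(\Omega)}\sum_{i=1}^M\lambda_i\mathcal T_p(\nu|\mu_i)+\sum_{j=M+1}^N\lambda_j\mathcal T_p(\mu_j|\nu),
\end{gather*}
with positive weights of sum one. He found its multi-marginal and dual formulations and described its zeros.
\begin{prop}\cite[Prop 2.2]{krannich}\label{zeroprop}
One has $\mathrm{wC}(\mu_1,\dots,\mu_N)=0$ precisely when some $\nu\in\mathcal P(\Omega)$ satisfies
\begin{gather}\label{sandwich}
\mu_i\cx\nu\cx\mu_j\qquad\text{for all }i\leq M<j.
\end{gather}
\end{prop}
A basic question about a multi-marginal problem is how far it is determined by its two-marginal problems. By \eqref{Tp}, the costs $\mathcal T_p(\mu_j|\mu_i)$ with $i\leq M<j$ all vanish exactly when
\begin{gather}\label{pairwise}
\mu_i\cx\mu_j\qquad\text{for all }i\leq M<j.
\end{gather}
The implication from \eqref{pairwise} to \eqref{sandwich} is the \textit{Riesz interpolation property}. It holds for $d=1$, where the measures with a given mean form a lattice, see Kertz and R\"osler \cite{kr}. For $d\geq2$ the convex order is not a lattice, see M\"uller and Scarsini \cite{ms}. Nor can it be reduced to one-dimensional projections, as shown by Pinelis \cite{pinelis} and, for symmetric measures, by Gu\'eant \cite{gueant}.

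When an exact comparison in convex order fails, one can ask for a comparison up to a dilation. Van Handel \cite{vh} proved that every centered $1$-subgaussian random vector is dominated by a universal multiple of a standard Gaussian vector. This particular family therefore has a supremum up to a constant dilation. Khribch and Ch\'erief-Abdellatif \cite{kc} compared families defined by Bernstein-type bounds with a Laplace vector, and found a factor between the orders $d^{1/4}$ and $d$. In these results both the family and the comparison measure are explicit. For arbitrary families we know of no earlier bound on the dilation that is independent of the number of measures.

\subsection{Notation, results and plan of the manuscript}
We write $[M]\coloneqq\{1,\dots,M\}$, and $\kappa_\#\mu$ for the pushforward of $\mu$ under $x\mapsto\kappa x$. A measure is \textit{symmetric} if $(-1)_\#\mu=\mu$. The letter $C$ stands for universal constants, which may change from line to line.
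\begin{definition}
The \textit{interpolation constant} $\kappa(d,M)$ is the infimum of all $\kappa\geq1$ with the following property. For every $N>M$ and all centered $\mu_1,\dots,\mu_N\in\mathcal P_1(\RR^d)$ satisfying \eqref{pairwise}, there is $\nu\in\mathcal P_1(\RR^d)$ with
\begin{gather}\label{dilated}
\mu_i\cx\nu\cx\kappa_\#\mu_j\qquad\text{for all }i\leq M<j.
\end{gather}
The constant $\kappa_s(d,M)$ is defined in the same way, with symmetric $\mu_1,\dots,\mu_N$.
\end{definition}
In Section 2 we prove that
\begin{gather*}
\kappa(d,M)=M\quad\text{for all }d\geq2,\qquad\kappa_s(d,M)=M\quad\text{for all }M\leq\lfloor d^2/4\rfloor .
\end{gather*}
Section 3 contains the main result, Theorem \ref{mainthm}, which shows that for symmetric measures this growth stops near $d^2$. Every family of symmetric measures, finite or not, has a common lower bound $\bar\nu$ whose dilation by $Cd^2\log^6(2d)$ dominates every other common lower bound. Consequently
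\begin{gather}\label{headline}
\Big\lfloor\frac{d^2}4\Big\rfloor\leq\sup_{M}\kappa_s(d,M)\leq Cd^2\log^6(2d).
\end{gather}
Thus the symmetric measures form a lattice up to a dilation of order $d^{2+o(1)}$, and the exponent is optimal. We do not know whether a logarithmic factor is necessary.

Section 4 applies this to the weak centroid problem. The proof of Theorem \ref{mainthm} rests on a geometric statement, Lemma \ref{chainlma}, which is proved in the appendix.

\section{Basics about the interpolation constants}
For centered measures it suffices to test the convex order with convex functions $f\geq0$ that vanish at the origin, since one may subtract a supporting affine function. For symmetric measures one may also take $f$ even.

The following bound uses the independent sum, as in \cite[Sec 2.1]{krannich}.
\begin{lma}\label{trivial}
For all $d$ and $M$ we have $\kappa_s(d,M)\leq\kappa(d,M)\leq M$.
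\end{lma}
\begin{proof}
Let $X_i\sim\mu_i$, $i\in[M]$, be independent and let $\nu$ be the law of their sum. Then $\mu_i\cx\nu$ by Jensen's inequality. For convex $f$ and $j>M$,
\begin{gather*}
\int f\,\dd\nu\leq\frac1M\sum_{i=1}^M\EE f(MX_i)\leq\int f(Mx)\,\dd\mu_j(x).\qedhere
\end{gather*}
\end{proof}

\begin{thm}\label{lowerthm}
Let $d\geq2$. Then $\kappa(d,M)=M$ for every $M$, and $\kappa_s(d,M)=M$ for every $M\leq\lfloor d^2/4\rfloor$. Both lower bounds hold for finitely supported measures.
\end{thm}
\begin{proof}
Fix $1\leq\kappa<M$. We construct measures that satisfy \eqref{pairwise} and admit no $\nu$ as in \eqref{dilated}. They depend on a parameter $\varepsilon\to0$.

(1) \textit{The lower measures.} Let $1\leq k<d$ and write points as $(x,w)\in\RR^k\times\RR^{d-k}$. Write each $i\in[M]$ as $i=(n-1)k+l$ with $l\in[k]$, and likewise $i'=(n'-1)k+l'$. Put
\begin{gather*}
q\coloneqq\varepsilon^{4M},\qquad t_i\coloneqq q^{M+1-i},\qquad s_i\coloneqq\sqrt q/t_i,\qquad v_i\coloneqq\varepsilon^{-n}e_l\in\RR^k,
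\end{gather*}
where $t_i$ and $s_i$ are also defined for $i=0$. Let $\mathrm m(v,t)\coloneqq t\delta_{v/t}$. For convex $f\geq0$ with $f(0)=0$, the integral $\int f\,\dd\mathrm m(v,t)=tf(v/t)$ is subadditive in $(v,t)$ and nonincreasing in $t$. All measures below are completed to probability measures by an atom at the origin. With a uniform random sign $\xi$, let
\begin{gather*}
\mu_i\coloneqq\EE\,\mathrm m\big((\xi v_i,0),2t_i\big),\qquad\eta_0\coloneqq\sum_{i=1}^M\EE\,\mathrm m\big((\xi v_i,0),t_i\big).
\end{gather*}
Then $\mu_i\cx\eta_0$. Suppose that $\mu_i\cx\nu\cx\kappa_\#\eta_0$ for all $i$. Then $\nu$ is carried by $\{w=0\}$. We claim that the functions $f_i\coloneqq(\varepsilon^n|x_l|-s_i)_+$ satisfy
\begin{gather}\label{claim}
\int\max_if_i\,\dd\nu\geq M-o(1).
\end{gather}
Indeed, $\int f_i\,\dd\nu\geq\int f_i\,\dd\mu_i=1-2\sqrt q$. The function $f_i$ vanishes on $\{|x|\leq s_i\}$. Since $t_is_{i-1}=q^{-1/2}$, on $\{|x|>s_{i-1}\}$ it is bounded by the nonnegative convex function $(\varepsilon^n|x_l|-\kappa/t_i)_++\kappa\sqrt q\,|x|$. The integral of the latter with respect to $\kappa_\#\eta_0$ is at most
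\begin{gather*}
\kappa\sum_{i':\,l'=l}\big(\varepsilon^{n-n'}-t_{i'}/t_i\big)_++\kappa^2M\sqrt q\,\varepsilon^{-M}=o(1),
\end{gather*}
because the terms with $i'\geq i$ vanish and the others are at most $\varepsilon$. So $f_i$ has $\nu$-integral at least $1-o(1)$ on $\{s_i<|x|\leq s_{i-1}\}$. These sets are disjoint, and \eqref{claim} follows.

(2) \textit{Symmetric upper measures.} Let $k=\lfloor d/2\rfloor$ and $M\leq k(d-k)=\lfloor d^2/4\rfloor$, so that $n\leq d-k$. Let $\zeta$ be uniform on $\{\pm1\}^{d-k}$. For $\sigma\in\{\pm1\}^k$ put
\begin{gather*}
\eta_\sigma\coloneqq\sum_{i=1}^M\EE\,\mathrm m\big(\xi(v_i,-\sigma_le_n),t_i\big)+\EE\,\mathrm m\big((0,\zeta),t_1\big).
\end{gather*}
We have $(v_i,0)=(v_i,-\sigma_le_n)+(0,\sigma_le_n)$, $t_1\leq t_i$ and $\EE[\zeta|\zeta_n]=\zeta_ne_n$. Subadditivity and Jensen's inequality therefore give $\mu_i\cx\eta_\sigma$. Consider the convex function
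\begin{gather*}
g_\sigma(x,w)\coloneqq\max_i\big(|\varepsilon^n\langle\sigma,x\rangle+w_n|-s_i\big)_+.
\end{gather*}
In $\int g_\sigma\,\dd\kappa_\#\eta_\sigma$, the summand $i'$ of $\eta_\sigma$ contributes
\begin{gather*}
\max_i\big(\kappa|\varepsilon^{n-n'}-\mathbf 1_{n=n'}|-s_it_{i'}\big)_+\leq\kappa\varepsilon
\end{gather*}
for small $\varepsilon$, since $s_it_{i'}\geq q^{-1/2}$ when $n<n'$. The last term of $\eta_\sigma$ contributes at most $\kappa$. On the other hand, the average of $g_\sigma(x,0)$ over $\sigma$ is at least $\max_if_i$, by Jensen's inequality. If also $\nu\cx\kappa_\#\eta_\sigma$ for all $\sigma$, then \eqref{claim} gives $M\leq\kappa+o(1)$, a contradiction.

(3) \textit{General upper measures.} It suffices to treat $d=2$. Let $k=1$, so that $n=i$, and let $M$ be arbitrary. The measure
\begin{gather*}
\eta_1\coloneqq\sum_{i=1}^M\EE\,\mathrm m\big((\xi v_i,-1),t_i\big)+\mathrm m\big((0,1),t_1\big)+\mathrm m\big((0,M-1),\tfrac12\big)
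\end{gather*}
is centered, and $\mu_i\cx\eta_1$ by subadditivity. Let $g(x,w)\coloneqq\max_i(\varepsilon^i|x|+w-s_i)_+$. For small $\varepsilon$, only the term $\mathrm m((0,1),t_1)$ contributes to $\int g\,\dd\kappa_\#\eta_1$, and it contributes at most $\kappa$. Since $g(x,0)=\max_if_i$, the relation $\nu\cx\kappa_\#\eta_1$ contradicts \eqref{claim}. Lemma \ref{trivial} gives the matching upper bounds.
\end{proof}

\section{Duality and approximate infima}
For a positive semidefinite matrix $X$ we write $|x|_X\coloneqq\langle x,Xx\rangle^{1/2}$.

\begin{lma}\label{chainlma}
Let $B_1\supseteq\dots\supseteq B_K$ be symmetric convex bodies in $\RR^d$, and put
\begin{gather*}
h_n(x)\coloneqq\max_{\theta\in B_n}\langle\theta,x\rangle,\qquad\mathcal D_n\coloneqq\conv\{\theta\theta^T:\theta\in B_n\}.
\end{gather*}
Let $\Theta_n\in\mathcal D_n$, $\ell_n>0$ and $\ell\coloneqq\sum_n\ell_n$. Then there are a set $\mathcal G\subseteq[K]$ with $\sum_{n\notin\mathcal G}\ell_n\leq\ell/12$, and finitely many quadruples $(x_\alpha,\theta_\alpha,m_\alpha,n_\alpha)$ with $x_\alpha\in\RR^d$, $1\leq m_\alpha\leq n_\alpha\leq K$ and $\theta_\alpha\in B_{n_\alpha}$, such that
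\begin{gather}
\sum_{\alpha:\ m_\alpha\leq n\leq n_\alpha}x_\alpha\theta_\alpha^T=\Id\qquad\text{for every }n\in\mathcal G,\label{identity}\\
\sum_\alpha\Big(\sum_{n\geq m_\alpha}\ell_n|x_\alpha|_{\Theta_n}+\ell_{m_\alpha}h_{m_\alpha}(x_\alpha)\Big)\leq C_1\,d\log^3(2d)\,\ell.\label{cost}
\end{gather}
Here $C_1\geq1$ is a universal constant.
\end{lma}
We postpone the proof to the appendix and only indicate the difficulty here.
\begin{rmk}
For $K=1$ the lemma follows from John's theorem \cite{john}. One cannot apply that theorem separately at each level, because \eqref{cost} charges a vector $x_\alpha$ at all later levels, and the cost would grow with $K$. A term $x_\alpha\theta_\alpha^T$ has to be reused for as long as $x_\alpha$ remains visible.

We regard the levels as consecutive time intervals of lengths $\ell_n$. To each dyadic interval $I$ we attach a least squares matrix $V_I$, which extracts from a vector the part that becomes negligible shortly after $I$. The identity is the telescoping sum of the increments of $V_I$. Two potentials of size about $d$ control these increments: a regularized rank (Lemma \ref{betalma}) and a logarithmic determinant (Lemma \ref{deltalma}).
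\end{rmk}

For a finite positive measure $\gamma$ with finite first moment put
\begin{gather*}
\Phi_\gamma(\theta)\coloneqq\int\big(|\langle x,\theta\rangle|-1\big)_+\,\dd\gamma(x).
\end{gather*}
For symmetric probability measures this function encodes the lift zonoid of Koshevoy and Mosler \cite{km}. From now on
\begin{gather*}
\Lambda\coloneqq25\,C_1\,d\log^3(2d).
\end{gather*}
The next inequality will be used twice, with the roles of points and linear forms exchanged.

\begin{prop}\label{keyprop}
Let $\Omega$ be symmetric, compact and convex, let $\mu_1,\dots,\mu_M\in\mathcal P(\Omega)$ be finitely supported, and let $H\coloneqq\max_i\Phi_{\mu_i}$. Let $\gamma$ be a finite positive measure with finite first moment, let $c\in\RR$, and let $f_i:\RR^d\to\RR$ be even and convex with $f_i(0)=0$. If $\sum_if_i\leq c+\Phi_\gamma$ on $\Omega$, then
\begin{gather*}
\sum_{i=1}^M\int f_i(z/\Lambda)\,\dd\mu_i(z)\leq c+\int H\,\dd\gamma.
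\end{gather*}
\end{prop}
\begin{proof}
Evaluating at the origin gives $c\geq0$, and we may assume $c>0$. We may also assume that the supports of the $\mu_i$ span $\RR^d$. Otherwise we restrict to their span and project $\gamma$ orthogonally onto it.

Write $\mu_i$ as the image of Lebesgue measure on $(0,1]$ under a step function $z_i$. Choose step functions $y_i(s)\in\partial f_i(z_i(s)/\Lambda)$, and order the steps so that $b_i\coloneqq\langle y_i,z_i\rangle/\Lambda$ is nonincreasing. Since $f_i$ is even and $f_i\geq f_i(0)=0$, the subgradient inequality gives
\begin{gather}\label{subgrad}
0\leq f_i(z_i(s)/\Lambda)\leq b_i(s),\qquad|\langle y_i(s),x\rangle|\leq f_i(x)+b_i(s)\quad\text{for all }x.
\end{gather}
So it suffices to bound $b\coloneqq\sum_i\int_0^1b_i$. Suppose that $b>c+\int H\,\dd\gamma$.

Let $t_n\coloneqq2^{n-K}$, with $K$ so large that $\sum_i\int_0^{t_0}b_i\leq b/4$. The function $H$ is even and convex and vanishes near the origin. Hence
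\begin{gather*}
B_n\coloneqq t_n^{-1}\{H\leq t_n\},\qquad n\in[K],
\end{gather*}
is a decreasing chain of symmetric convex bodies. Let $A_n\coloneqq\{t_n<H\leq t_{n+1}\}$ for $n<K$, let $A_K\coloneqq\{H>1\}$, and put
\begin{gather*}
\gamma_n\coloneqq\int_{A_n}H\,\dd\gamma,\qquad\Theta_n\coloneqq\frac1{\gamma_n}\int_{A_n}\frac{\theta\theta^T}{H(\theta)}\,\dd\gamma(\theta),\qquad\ell_n\coloneqq\gamma_n+t_n\Big(c+\sum_ib_i(t_{n-1})\Big),
\end{gather*}
with $\Theta_n\coloneqq0$ if $\gamma_n=0$. On $A_n$ we have $\theta/H(\theta)\in B_n$, so $\Theta_n\in\mathcal D_n$. By monotonicity,
\begin{gather*}
2\int_{t_{n-1}}^{t_n}b_i\leq t_nb_i(t_{n-1})\leq4\int_{t_{n-1}/2}^{t_{n-1}}b_i.
\end{gather*}
The second inequality gives $\ell\leq\int H\,\dd\gamma+2c+4b\leq6b$. Apply Lemma \ref{chainlma}. By the first inequality, the levels outside $\mathcal G$ contribute at most $\ell/24\leq b/4$ to $b$. Inserting \eqref{identity} into $\langle y_i,z_i\rangle$ on the levels in $\mathcal G$, we get
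\begin{gather}\label{expand}
\frac{\Lambda b}2\leq\sum_\alpha\sum_i\int_{t_{m_\alpha-1}}^{t_{n_\alpha}}|\langle y_i(s),x_\alpha\rangle|\,|\langle\theta_\alpha,z_i(s)\rangle|\,\dd s.
\end{gather}

Fix one quadruple $(x,\theta,m,n)$ with $x\neq0$. Since $\theta\in B_n$, for every $i$ we have
\begin{gather}\label{factor1}
\int_0^{t_n}|\langle\theta,z_i(s)\rangle|\,\dd s\leq\frac{H(t_n\theta)+t_n}{t_n}\leq2.
\end{gather}
Let $u\coloneqq t_mh_m(x)$. Then $x/u$ belongs to the polar of $\{H\leq t_m\}$. In particular it belongs to the polar of $\{H=0\}$, which is the symmetric convex hull of the supports, and so $x/u\in\Omega$. Moreover, only the sets $A_{n'}$ with $n'\geq m$ contribute to $\Phi_\gamma(x/u)$. By \eqref{subgrad}, the hypothesis and the Cauchy--Schwarz inequality,
\begin{align}\label{factor2}
\sum_i\sup_{s>t_{m-1}}|\langle y_i(s),x\rangle|&\leq u\,\Phi_\gamma(x/u)+u\Big(c+\sum_ib_i(t_{m-1})\Big)\\
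&\leq\sum_{n'\geq m}\ell_{n'}|x|_{\Theta_{n'}}+\ell_mh_m(x).\notag
\end{align}
Combining \eqref{expand}, \eqref{factor1}, \eqref{factor2} and \eqref{cost} yields $\Lambda b/2\leq12\,C_1d\log^3(2d)\,b$. This contradicts the choice of $\Lambda$.
\end{proof}

\begin{lma}\label{suplma}
Let $\mu_1,\dots,\mu_M$ be symmetric finitely supported probability measures. Then there is a symmetric $\eta\in\mathcal P_1(\RR^d)$ with $\mu_i\cx\Lambda_\#\eta$ for all $i$ and $\Phi_\eta\leq\max_i\Phi_{\mu_i}$.
\end{lma}
\begin{proof}
Let $\Omega$ be the convex hull of the supports. As $(f_i)$ and $\gamma$ range over the data allowed in Proposition \ref{keyprop}, the even continuous functions
\begin{gather*}
\psi\coloneqq\sum_i\Big(\int f_i(z/\Lambda)\,\dd\mu_i(z)-f_i\Big)+\Phi_\gamma-\int H\,\dd\gamma
\end{gather*}
form a convex cone. Proposition \ref{keyprop} with $c=\max_\Omega(\sum_if_i-\Phi_\gamma)$ says that $\min_\Omega\psi\leq0$. By the minimax theorem there is $\eta\in\mathcal P(\Omega)$ with $\int\psi\,\dd\eta\leq0$ for all these $\psi$, and we may symmetrize it. Taking a single $f_i$ and $\gamma=0$ gives the first assertion. Taking all $f_i=0$ and $\gamma=\delta_\theta$ gives the second.
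\end{proof}

We use two standard facts. The convex order is closed under $W_1$-convergence. Every symmetric $\mu\in\mathcal P_1(\RR^d)$ is a $W_1$-limit of symmetric finitely supported measures $\mu'\cx\mu$, obtained by conditioning on finite symmetric partitions.

\begin{lma}\label{projlma}
Let $\eta,\nu\in\mathcal P_1(\RR^d)$ be symmetric with $\Phi_\eta\leq\Phi_\nu$. Then $\eta\cx\Lambda_\#\nu$.
\end{lma}
\begin{proof}
We may assume $\eta=\sum_ic_i\delta_{y_i}$ with finitely many atoms. Let $g$ be even and convex with $g(0)=0$, and let $\langle v_i,\cdot\rangle-s_i$ be an affine function supporting $g$ at $y_i/\Lambda$. Then $s_i\geq0$. After multiplying $g$ by a positive constant, we have $t_i\coloneqq s_i+\varepsilon\leq1$ for all small $\varepsilon>0$. Put
\begin{gather*}
\mu_i\coloneqq t_i\delta_{v_i/t_i}+(1-t_i)\delta_0,\qquad f_i\coloneqq c_i\big(|\langle\cdot,y_i\rangle|-1\big)_+.
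\end{gather*}
Then $\sum_if_i=\Phi_\eta\leq\Phi_\nu$ and $\Phi_{\mu_i}=(|\langle v_i,\cdot\rangle|-t_i)_+\leq g$. Proposition \ref{keyprop}, with a large ball $\Omega$, $\gamma=\nu$ and $c=0$, gives
\begin{gather*}
\sum_ic_i\big(g(y_i/\Lambda)-\varepsilon\big)\leq\sum_i\int f_i(z/\Lambda)\,\dd\mu_i(z)\leq\int g\,\dd\nu.
\end{gather*}
Now let $\varepsilon\to0$.
\end{proof}

\begin{thm}\label{mainthm}
Let $\kappa_d\coloneqq2\Lambda^2=Cd^2\log^6(2d)$, and let $\mathcal N$ be a nonempty family of symmetric measures in $\mathcal P_1(\RR^d)$. Then there is a symmetric $\bar\nu\in\mathcal P_1(\RR^d)$ such that
\begin{enumerate}
\item $\bar\nu\cx\nu$ for every $\nu\in\mathcal N$,
\item if $\mu\in\mathcal P_1(\RR^d)$ satisfies $\mu\cx\nu$ for every $\nu\in\mathcal N$, then $\mu\cx(\kappa_d)_\#\bar\nu$.
\end{enumerate}
The statement is false with any factor smaller than $\lfloor d^2/4\rfloor$ in place of $\kappa_d$.
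\end{thm}
\begin{proof}
Let $\mathcal K$ be the set of symmetric common lower bounds of $\mathcal N$. It contains $\delta_0$. It is $W_1$-compact, because it is closed and domination by one element of $\mathcal N$ makes it uniformly integrable.

Let $\mu_1,\dots,\mu_M\in\mathcal K$ be finitely supported and take $\eta$ from Lemma \ref{suplma}. For $\nu\in\mathcal N$ we have $\Phi_\eta\leq\max_i\Phi_{\mu_i}\leq\Phi_\nu$. By Lemma \ref{projlma}, the measure $\eta'\coloneqq(\Lambda^{-1})_\#\eta$ belongs to $\mathcal K$, and $\mu_i\cx(\Lambda^2)_\#\eta'$ for all $i$. Thus the closed sets
\begin{gather*}
\{\eta'\in\mathcal K:\ \mu\cx(\Lambda^2)_\#\eta'\},\qquad\mu\in\mathcal K\text{ finitely supported},
\end{gather*}
have the finite intersection property. Let $\bar\nu$ lie in all of them. By approximation, $\mu\cx(\Lambda^2)_\#\bar\nu$ for every $\mu\in\mathcal K$.

Let now $\mu$ be any common lower bound. It is centered, and $\mu'\coloneqq\frac12(\mu+(-1)_\#\mu)$ belongs to $\mathcal K$. For $X\sim\mu$ and convex $f$,
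\begin{gather*}
\EE f(X)\leq\tfrac12\EE f(2X)+\tfrac12f(0)\leq\tfrac12\EE f(2X)+\tfrac12\EE f(-2X).
\end{gather*}
Hence $\mu\cx2_\#\mu'\cx(\kappa_d)_\#\bar\nu$.

Finally, suppose that the statement holds with a factor $\kappa\geq1$. For symmetric measures satisfying \eqref{pairwise}, apply it to $\mathcal N=\{\mu_{M+1},\dots,\mu_N\}$. Then $\kappa_\#\bar\nu$ satisfies \eqref{dilated}, so $\kappa_s(d,M)\leq\kappa$ for all $M$. Together with Theorem \ref{lowerthm}, this proves the last assertion and \eqref{headline}.
\end{proof}

\begin{rmk}
The theorem also provides approximate suprema. Let $\mathcal F$ be a family that has a symmetric upper bound, and let $\mathcal N$ be the set of all its symmetric upper bounds. Then $(\kappa_d)_\#\bar\nu$ dominates $\mathcal F$ and is dominated by $(\kappa_d)_\#\nu$ for every $\nu\in\mathcal N$.
\end{rmk}

\section{The weak centroid problem}
Let $\Omega$ be compact and convex with $0\in\Omega$, and let $0<M<N$. For $\kappa\geq1$ we denote the weak centroid problem with contracted lower measures by
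\begin{gather*}
\mathrm{wC}_\kappa(\mu_1,\dots,\mu_N)\coloneqq\mathrm{wC}\big((\kappa^{-1})_\#\mu_1,\dots,(\kappa^{-1})_\#\mu_M,\mu_{M+1},\dots,\mu_N\big).
\end{gather*}
\begin{thm}
Let $p\in(1,\infty)$ and $\mu_1,\dots,\mu_N\in\mathcal P(\Omega)$, with $\mu_{M+1},\dots,\mu_N$ symmetric. Then
\begin{gather*}
\mathrm{wC}_{\kappa_d}(\mu_1,\dots,\mu_N)\leq\kappa_d^{-p}\sum_{i=1}^M\lambda_i\inf\big\{W_p^p(\mu_i,\eta):\ \eta\cx\mu_j\text{ for all }j>M\big\}.
\end{gather*}
In particular, if $\mathcal T_p(\mu_j|\mu_i)=0$ for all $i\leq M<j$, then $\mathrm{wC}_{\kappa_d}(\mu_1,\dots,\mu_N)=0$, with a centroid that depends only on $\mu_{M+1},\dots,\mu_N$.

If $d\geq2$ and $\Omega$ is the unit ball, this implication fails for $\mathrm{wC}_\kappa$ whenever $1\leq\kappa<\lfloor d^2/4\rfloor$. For measures that are only centered, it fails for every $\kappa\geq1$.
\end{thm}
\begin{proof}
Take $\bar\nu$ from Theorem \ref{mainthm} for $\mathcal N=\{\mu_{M+1},\dots,\mu_N\}$. It is carried by $\Omega$, and $\mathcal T_p(\mu_j|\bar\nu)=0$ for $j>M$. If $\eta$ is a common lower bound of $\mathcal N$, then $(\kappa_d^{-1})_\#\eta\cx\bar\nu$, so \eqref{Tp} gives
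\begin{gather*}
\mathcal T_p\big(\bar\nu\,\big|\,(\kappa_d^{-1})_\#\mu_i\big)\leq\kappa_d^{-p}W_p^p(\mu_i,\eta).
\end{gather*}
This proves the inequality. For the negative statements, scale the examples of Theorem \ref{lowerthm} into the unit ball and apply Proposition \ref{zeroprop}.
\end{proof}

\section{Appendix: Proof of Lemma \ref{chainlma}}
The proof uses three known devices: the maximal volume principle of Goreinov and Tyrtyshnikov \cite{gt}, logarithmic determinants as potentials on a dyadic tree, as in the work of Treil and Volberg on matrix weights \cite{tv}, and random dyadic grids \cite{ntv}.

\subsection{Set-up}
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The \textit{parallel sum} \cite{ad} of two positive definite matrices is
\begin{gather}\label{parallel}
X:Y\coloneqq(X^{-1}+Y^{-1})^{-1}=Y-Y(X+Y)^{-1}Y .
\end{gather}
It satisfies $|x|_{X:Y}^2=\min_{x=s+f}(|s|_X^2+|f|_Y^2)$, so it is monotone, concave and positively homogeneous in $(X,Y)$.

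By homogeneity we assume $\ell=1$. John's theorem \cite{john}, applied to the smallest ellipsoid containing $B_n$, gives $\Theta\in\mathcal D_n$ with $h_n^2\leq d\,|\cdot|_\Theta^2$. Replacing $\Theta_n$ by $(\Theta_n+\Theta)/2$ costs at most a factor $\sqrt2$ in \eqref{cost}. So we may assume
\begin{gather}\label{john}
|x|_{\Theta_n}^2\leq h_n(x)^2\leq2d\,|x|_{\Theta_n}^2 .
\end{gather}
Split $[0,1)$ into consecutive half-open intervals $\mathcal L_n$ of lengths $\ell_n$. For $t\in\mathcal L_n$ let $B(t),h^t,\mathcal D(t),\Theta(t)$ be the objects of level $n$. For $t<0$ use level $1$, and for $t\geq1$ let all four be zero. Put
\begin{gather*}
X(u,v)\coloneqq\int_u^v\Theta(t)\,\dd t .
\end{gather*}
This matrix is invertible if $u<\min(v,1)$. Let $R$ be a power of two with $C_0d^2\leq R<2C_0d^2$, and let $L\coloneqq\log R$. Here $C_0$ is a sufficiently large universal constant, and the constants $C$ below do not depend on it.

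\subsection{Splitting vectors at most times}
\begin{lma}\label{splitlma}
There is a set $\mathcal B\subset[0,1)$ of measure at most $CdL/R$ with the following property. If $t\in[0,1)\setminus\mathcal B$, $\varrho>0$ and $h^{t+\varrho}(x)\leq1$, then $x=s+f$ with
\begin{gather*}
h^{t-\varrho}(s)\leq4d,\qquad h^u(f)\leq20\,dR^2\Big(\frac\varrho{u-t}\Big)^2\quad\text{for all }u\geq t+\varrho.
\end{gather*}
\end{lma}
\begin{proof}
For $u\leq v<1$ let
\begin{gather*}
\Psi(u,v)\coloneqq\log\max\,(2R^2)^k\,\big|\det(\langle\theta_i,x_j\rangle)_{i,j\leq k}\big|,
\end{gather*}
where the maximum is over $0\leq k\leq d$, $\theta_i\in B(v)$ and $h^u(x_j)\leq1$. The empty determinant is $1$. Then $0\leq\Psi\leq CdL$, and $\Psi$ is nondecreasing in $u$.

Suppose that $u\leq u'\leq v$ and $\Psi(u',v)\leq\Psi(u,v)+\log2$. Then
\begin{gather}\label{onestep}
h^{u'}(x)\leq1\quad\Longrightarrow\quad h^u(s)\leq2d\ \text{ and }\ h^v(x-s)\leq R^{-2}\ \text{ for some }s.
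\end{gather}
To see this, take a maximizer for $\Psi(u,v)$ and let $s=\sum_jc_jx_j$ solve $\langle\theta_i,s\rangle=\langle\theta_i,x\rangle$ for $i\leq k$. Cramer's rule gives $|c_j|\leq2$. If $k=d$, then $s=x$. Otherwise, adjoining $x$ and any $\theta\in B(v)$ multiplies the determinant by $\langle\theta,x-s\rangle$, so $2R^2|\langle\theta,x-s\rangle|\leq2$.

For $\xi\in[1,2]$ let $\mathcal B$ be the set of $t\in[0,1)$ such that
\begin{gather*}
\Psi(t+\varrho,t+R\varrho)-\Psi(t-\varrho,t+R\varrho)>\log2
\end{gather*}
for some $\varrho\in\xi2^{\mathbb Z}$ with $t+R\varrho<1$. By Markov's inequality, its measure is at most
\begin{gather*}
C\int_0^1\sum_{\varrho\in\xi2^{\mathbb Z}}\big[\Psi(v-(R-1)\varrho,v)-\Psi(v-(R+1)\varrho,v)\big]\,\dd v.
\end{gather*}
Averaging over $\log\xi$ turns the sum into an integral against $C\,\dd\varrho/\varrho$, which by monotonicity is at most $CdL\log\frac{R+1}{R-1}$. So we can fix $\xi$ such that $\mathcal B$ has measure at most $CdL/R$.

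Let $t,\varrho,x$ be as in the statement, and pick $\varrho_0\in\xi2^{\mathbb Z}\cap[\varrho,2\varrho)$. Put $\varrho_j\coloneqq R^j\varrho_0$ and $f_0\coloneqq x$. By \eqref{onestep} we can write recursively $f_j=s_j+f_{j+1}$ with
\begin{gather*}
h^{t-\varrho_j}(s_j)\leq2dR^{-2j},\qquad h^{t+\varrho_j}(f_j)\leq R^{-2j},
\end{gather*}
where we take $s_j=0$ once $t+\varrho_{j+1}\geq1$. Let $s\coloneqq\sum_js_j$ and $f\coloneqq x-s$. Then $h^{t-\varrho}(s)\leq4d$ and $h^{t+\varrho}(f)\leq5d$. Since $f=f_j-\sum_{l\geq j}s_l$, also $h^{t+\varrho_j}(f)\leq5dR^{-2j}$ for every $j$. As $h^u$ decreases in $u$, these bounds imply the claim.
\end{proof}

\subsection{The dyadic matrices and two potentials}
Let $\omega$ be uniform on $[0,R)$. By a dyadic interval we mean an interval $\omega+2^k[j,j+1)$ with $j,k\in\mathbb Z$ and $2^k\leq R$. Let $I$ be a dyadic interval of length $r\leq1$ that meets $[0,1)$. We attach to it the following data:
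\begin{itemize}
\item the endpoints $a<b$ of the concentric interval $3I$,
\item the right endpoint $e$ of its ancestor of length $Rr$, and $c\coloneqq e+Rr$,
\item the weight $w_I$, equal to $1$ for $t\leq c$ and to $((t-e)/(Rr))^2$ for $t\geq c$.
\end{itemize}
Define
\begin{gather*}
S_u\coloneqq\int_u^\infty w_I(t)\Theta(t)\,\dd t,\qquad V_I\coloneqq S_a^{-1}X(a,b).
\end{gather*}
Note that $S_u=X(u,v)+S_v$ for $u\leq v\leq c$. In particular $V_I=\Id$ if $b\geq1$, which is the case for $r=1$.

Let $\mathcal I$ be the family of these intervals with $r\leq1/2$. For $I\in\mathcal I$ let $\hat I$ be its parent, let $\hat a<\hat b$ be the endpoints of $3\hat I$, and put
\begin{gather*}
T_I\coloneqq V_{\hat I}-V_I.
\end{gather*}
We have $\hat b-\hat a=6r$ and $Rr/2\leq c-\hat b\leq2Rr$. The point $e$ attached to $\hat I$ is $e$ or $e+Rr$, which gives $w_{\hat I}\leq w_I\leq9w_{\hat I}$. Unless stated otherwise, the symbols $r,a,b,c,e,S_u$ refer to $I$.

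For $u\leq v\leq c$ let $\tau(u,v)\coloneqq\tr(S_u^{-1}S_v)$, with $\tau(u,v)\coloneqq0$ if $v\geq1$. This function is nondecreasing in $u$. Let $o_I$ be its oscillation over the pairs with $\hat a\leq u$ and $u+r\leq v\leq\hat b+r$, and define $\beta_I\geq0$ by
\begin{gather*}
\beta_I^2\coloneqq o_I+\frac1r\int_{\hat b+r}^c\big[\tau(\hat b,t)-\tau(\hat a,t)\big]\,\dd t.
\end{gather*}

\begin{lma}\label{betalma}
For every $\omega$ we have $\sum_{I\in\mathcal I}|I|\,(\beta_I+\beta_I^2)\leq CdL^2$.
\end{lma}
\begin{proof}
The quantity $\tr((X+Y)^{-1}Y)$ decreases in $X$ and increases in $Y$. It equals $\sum_j\chi_j/(1+\chi_j)$, where $\chi_j$ are the ordered eigenvalues of $X^{-1}Y$. Let $\sigma(s,\varrho)$ be its value for
\begin{gather*}
X=X(s-\varrho,s+\varrho),\qquad Y=\int_{s+\varrho}^\infty\Big(\frac{t-s}\varrho\Big)^2\Theta(t)\,\dd t,
\end{gather*}
with $\sigma\coloneqq0$ if $s+\varrho\geq1$. Put $\Delta_r(s)\coloneqq\sigma(s,r/4)-\sigma(s,8Rr)$.

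Doubling $\varrho$ increases $X$ and divides $Y$ by at least $4$, so $\chi_j(2\varrho)\leq\chi_j(\varrho)/4$. The contribution of the index $j$ to $\Delta_r(s)$ lies between $0$ and $\min\{1,\chi_j(r/4),1/\chi_j(8Rr)\}$. This minimum equals $1$ for at most $CL$ dyadic values of $r$, and decays geometrically on both sides of them. Hence
\begin{gather}\label{Deltasum}
\sum_{r\in2^{\mathbb Z}}\Big(\Delta_r(s)+\sqrt{\Delta_r(s)}\Big)\leq CdL\qquad\text{for every }s.
\end{gather}

Let $[u,v]\subseteq[e-2Rr,c]$ have length at least $r$. If $s$ lies in the middle half of $[u,v]$, then $[s-r/4,s+r/4]\subseteq[u,v]$ and $w_I(t)\leq(4(t-s)/r)^2$ for $t\geq v$. So $\tau(u,v)\leq\sigma(s,r/4)$. For any $s\in[e-2Rr,c]$ we have $[u,v]\subseteq[s-8Rr,s+8Rr]$ and $w_I(t)\geq((t-s)/(8Rr))^2$ for $t\geq s+8Rr$. So $\tau(u,v)\geq\sigma(s,8Rr)$. For two such intervals we conclude that
\begin{gather}\label{taudiff}
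\tau(u,v)-\tau(u',v')\leq\Delta_r(s)\qquad\text{for all }s\text{ in the middle half of }[u,v].
\end{gather}
In particular
\begin{gather}\label{oscbound}
r\,(\sqrt{o_I}+o_I)\leq C\int_{11I}\big(\sqrt{\Delta_r}+\Delta_r\big).
\end{gather}

For $0\leq j\leq\log_2R$ let $r'\coloneqq2^jr$, and let $\beta_{I,j}^2$ be the part of the integral term of $\beta_I^2$ that comes from $r'\leq t-\hat b\leq2r'$. It vanishes if $r'\geq1$. Fix a dyadic interval $I'$ of length $r'<1$. All $I\subseteq I'$ of length $r$ have the same weight, and the intervals $[\hat a,\hat b]$ overlap at most six times. So for fixed $t$, the sum of the integrands over the contributing $I$ is at most $6[\tau(t-r',t)-\tau(\inf I'-3r,t)]$. By \eqref{taudiff} this is at most $6A^2$, where $A\coloneqq\frac2{r'}\int_{11I'}\sqrt{\Delta_r}$. Since $t$ ranges over an interval of length $Cr'$, we get $\sum_{I\subseteq I'}r\beta_{I,j}^2\leq Cr'A^2$. The Cauchy--Schwarz inequality now gives
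\begin{gather}\label{windowbound}
\sum_{I\subseteq I'}r\,(\beta_{I,j}+\beta_{I,j}^2)\leq Cr'(A+A^2)\leq C\int_{11I'}\big(\sqrt{\Delta_r}+\Delta_r\big).
\end{gather}
All intervals $11I$ and $11I'$ that occur lie in $[-C,C]$. Sum \eqref{oscbound} and \eqref{windowbound} over the intervals and over $r$ using \eqref{Deltasum}, and then over the at most $CL$ values of $j$.
\end{proof}

\begin{lma}\label{deltalma}
There are numbers $\delta_I\geq0$ with $\EE\sum_{I\in\mathcal I}|I|\,\delta_I\leq CdL^2$ and the following property. Call $I\in\mathcal I$ \textit{regular} if it meets $[0,1)\setminus\mathcal B$ and $\delta_I\leq R/100$. If $I$ is regular and $c<1$, then with $G\coloneqq X(\hat b,c)/(c-\hat b)$ there is a matrix $H\geq0$ such that
\begin{gather*}
S_c\big(S_{\hat b}^{-1}-S_{\hat a}^{-1}\big)S_c\leq Cr\,(G+H),\qquad\tr(G^{-1}H)\leq\delta_I.
\end{gather*}
\end{lma}
\begin{proof}
(1) \textit{The potential.} For $Y>0$ and $Z\geq0$ let $F(Y,Z)\coloneqq\log\det(\Id+Y^{-1}Z)$. For $Z>0$ we have
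\begin{gather}\label{Fparallel}
F(Y,Z)=\log\det Z-\log\det(Y:Z),
\end{gather}
so $F$ is convex in $Y$. For $u<v<1$ put
\begin{gather*}
\varphi(u,v)\coloneqq(v-u)\max_{Z\in R^{10}\mathcal D(v)}F\Big(\frac{X(u,v)}{v-u},Z\Big).
\end{gather*}
By \eqref{john}, $0\leq\varphi(u,v)\leq CdL(v-u)$. Since $F$ is convex in $Y$ and $\mathcal D(v)$ decreases in $v$, the function $\varphi$ is subadditive on adjacent intervals. Define $\delta_I\coloneqq0$ if $c\geq1$, and otherwise
\begin{gather*}
r\delta_I\coloneqq\varphi(\hat a,\hat b)+\varphi(\hat b,c)-\varphi(\hat a,c)\geq0.
\end{gather*}

(2) \textit{Summation.} Only $r<1/R$ and $c\in(0,1)$ contribute. Fix $r$ and $c$. The corresponding intervals $3\hat I$, each of which occurs at most twice, form three runs of adjacent intervals. Along a run, the terms $\varphi(\hat b,c)-\varphi(\hat a,c)$ telescope. By subadditivity, the sum of $r\delta_I$ over all these $I$ is therefore at most
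\begin{gather*}
6\Big[\sum_{l=0}^{4R-1}\varphi\big(c-(l+1)r,c-lr\big)-\varphi(c-4Rr,c)\Big].
\end{gather*}
This bracket is nonnegative, and the points $c$ lie on a uniformly shifted lattice of step $Rr$. With $\phi(\varrho)\coloneqq\varrho^{-1}\int_0^1\varphi(t-\varrho,t)\,\dd t\in[0,CdL]$ we obtain
\begin{gather*}
\EE\sum_{|I|=r}r\delta_I\leq24\big[\phi(r)-\phi(4Rr)\big]+CdL\,Rr.
\end{gather*}
The sum over dyadic $r<1/R$ telescopes and is at most $CdL^2$.

(3) \textit{Comparison with the weighted tail.} Let $I$ be regular with $c<1$. Put $\rho\coloneqq(c-\hat b)/(6r)\in[R/12,R/3]$ and
\begin{gather*}
G_1\coloneqq\frac{X(\hat a,\hat b)}{6r},\qquad G_0\coloneqq\frac{G_1+\rho G}{1+\rho}=\frac{X(\hat a,c)}{c-\hat a},\qquad W\coloneqq\frac{S_c}{c-\hat b},\\
g(Z)\coloneqq F(G_1,Z)+\rho F(G,Z)-(1+\rho)F(G_0,Z).
\end{gather*}
We claim that
\begin{gather}\label{gW}
g(W)\leq\delta_I/6+C.
\end{gather}
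Take $t\in I\cap[0,1)\setminus\mathcal B$ and apply Lemma \ref{splitlma} with $\varrho=c-t\in[Rr,2Rr]$. We have $t-\varrho\leq\hat a$, and $w_I(u)\leq4((u-t)/\varrho)^2$ for $u\geq c$. So if $h^c(x)\leq1$, then $|x|_{G_0:W}^2\leq|s|_{G_0}^2+|f|_W^2\leq Cd^2R^4$. By \eqref{john} and the choice of $R$, this gives $G_0:W\leq R^6\Theta(c)$.

Let $Z_0$ be a maximizer for $\varphi(\hat a,c)$, and let $Z\coloneqq(1-R^{-2})Z_0+R^8\Theta(c)$. Then $Z$ belongs to $R^{10}\mathcal D(c)\subseteq R^{10}\mathcal D(\hat b)$, and $F(G_0,Z)\geq F(G_0,Z_0)-2dR^{-2}$. Hence $g(Z)\leq\delta_I/6+C$.

The function $g$ is increasing, because $F(Y,Z)-F(Y,Z')=F(Y+Z',Z-Z')$ is convex in $Y$ for $Z'\leq Z$. So $g(W:Z)\leq g(Z)$. Finally, $G_0:W\leq R^{-2}Z$ implies $G_0:W:Z\geq(G_0:W)/(1+R^{-2})$, while $Y:W:Z\leq Y:W$ for every $Y$. By \eqref{Fparallel}, $g(W:Z)\geq g(W)-(1+\rho)dR^{-2}$. This proves \eqref{gW}.

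(4) \textit{The eigenvalues.} Let $A\coloneqq(1+\rho)(G_0:W)-\rho\,(G:W)$. By concavity $A\geq G_1:W$. Let $y_j>0$ be the eigenvalues of $(G:W)^{-1}A$. Then \eqref{Fparallel} gives
\begin{gather*}
g(W)\geq\sum_j\psi(y_j),\qquad\psi(y)\coloneqq(1+\rho)\log\frac{\rho+y}{\rho+1}-\log y.
\end{gather*}
We have $\psi(1)=0$ and $\psi'(y)=\frac{\rho(y-1)}{y(\rho+y)}$, so $\psi(y)\geq\frac14(\min(y,\rho)-2)_+$. Since $\delta_I\leq R/100$, the bound \eqref{gW} forces $y_j<\rho$ for all $j$. Thus $\sum_j(y_j-2)_+\leq\delta_I+C$, and hence $\sum_j(y_j-C)_+\leq\delta_I$ with a larger $C$. As $G:W\leq G$, this yields $A\leq CG+H$ with $H\geq0$ and $\tr(G^{-1}H)\leq\delta_I$. It remains to note that, by monotonicity and \eqref{parallel},
\begin{gather*}
6rA\geq\big(X(\hat a,c):S_c\big)-\big(X(\hat b,c):S_c\big)=S_c\big(S_{\hat b}^{-1}-S_{\hat a}^{-1}\big)S_c.\qedhere
\end{gather*}
\end{proof}

\subsection{The cost of one interval}
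Recall that $T_I=0$ if $b\geq1$.
\begin{lma}\label{costlma}
Let $I\in\mathcal I$ be regular with $b<1$, and let $t_0\coloneqq\inf I$. There is an invertible $D\in\mathcal D(b)$ such that $T=T_I$ satisfies
\begin{align}
\int_{t_0}^\infty\big\|\Theta(t)^{1/2}TD^{-1/2}\big\|_2\,\dd t&\leq CLr\,(\beta_I+\beta_I^2+\delta_I),\label{cost1}\\
\big\|S_{t_0}^{1/2}TD^{-1/2}\big\|_2^2&\leq CLr\,(\beta_I^2+\delta_I).\label{cost2}
\end{align}
If $[a,b]\subset\mathcal L_n$, the same bounds hold for $T=V_I$ and $D=\Theta_n$, with $\delta_I$ replaced by $d$.
\end{lma}
\begin{proof}
Put $E\coloneqq S_{\hat b}^{-1}-S_{\hat a}^{-1}$ and $E'\coloneqq S_a^{-1}-S_{\hat a}^{-1}$. Then $0\leq E'\leq E$ and
\begin{gather}\label{trE}
\tr(ES_t)=\tau(\hat b,t)-\tau(\hat a,t)\qquad\text{for }\hat b\leq t\leq c.
\end{gather}
If $\hat b\geq1$, then $E$ is undefined, but all terms that we estimate by means of $E$ vanish and are to be omitted.

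(1) \textit{Factorization.} Let $\hat S\coloneqq\int_{\hat a}^\infty w_{\hat I}\Theta$ and $Y\coloneqq S_{\hat a}-\hat S$. Then $0\leq Y\leq S_c$ and $\hat S\geq S_{\hat a}/9$. We pass from $V_{\hat I}$ to $V_I$ by changing first the weight, then the right endpoint, and then the left endpoint. Using $S_u^{-1}X(u,v)=\Id-S_u^{-1}S_v$, we get
\begin{gather*}
T_I=\hat S^{-1}YES_{\hat b}+S_{\hat a}^{-1}X(b,\hat b)+E'S_b=P_1U_1+P_2U_2+P_3U_3,
\end{gather*}
where
\begin{align*}
P_1&\coloneqq\hat S^{-1}YE^{1/2},&P_2&\coloneqq S_{\hat a}^{-1}X(b,\hat b)^{1/2},&P_3&\coloneqq E'^{1/2},\\
U_1&\coloneqq E^{1/2}S_{\hat b},&U_2&\coloneqq X(b,\hat b)^{1/2},&U_3&\coloneqq E'^{1/2}S_b.
\end{align*}

(2) \textit{The left factors.} Let
\begin{gather*}
\Sigma\coloneqq S_{t_0}+\frac1r\int_{t_0}^cS_t\,\dd t=\int_{t_0}^\infty\tilde w(t)\Theta(t)\,\dd t,\qquad\tilde w(t)\coloneqq\Big(1+\frac{\min(t,c)-t_0}r\Big)w_I(t).
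\end{gather*}
We claim that each $P=P_k$ satisfies
\begin{gather}\label{left}
\|S_{t_0}^{1/2}P\|\leq C,\qquad\|\Sigma^{1/2}P\|_2^2\leq C\beta_I^2.
\end{gather}
For $P_1$ we have $P_1^TS_{\hat a}P_1\leq81\,E^{1/2}S_cE^{1/2}\leq81\,\Id$. Moreover $\Sigma\leq CR\,S_{\hat a}$, and $R\tr(ES_c)\leq C\beta_I^2$ by \eqref{trE}, since $S_t$ decreases. This gives \eqref{left}.

For $P=P_2,P_3$ we have $PP^T\leq S_{t_0}^{-1}$, which is the first bound. Also $PP^T\leq E$, where for $P_2$ we use the inequality
\begin{gather}\label{resolvent}
S_u^{-1}X(u,v)S_u^{-1}\leq S_v^{-1}-S_u^{-1}.
\end{gather}
So for $t\geq\hat b+r$, the quantity $\tr(P^TS_tP)$ is at most the integrand in the definition of $\beta_I^2$. For $t_0\leq t\leq\hat b+r$ we have
\begin{gather*}
\tr(P_2^TS_tP_2)\leq\tau(\hat a,b)-\tau(\hat a,\hat b)\leq o_I,\qquad\tr(P_3^TS_tP_3)=\tau(a,t)-\tau(\hat a,t)\leq o_I.
\end{gather*}
Integration in $t$ completes the proof of \eqref{left}.

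(3) \textit{The right factors.} Define
\begin{gather*}
D\coloneqq\frac1{L'}\int_b^c\frac{\Theta(t)}{t-b+r}\,\dd t\in\mathcal D(b),\qquad L'\coloneqq\int_b^c\frac{\dd t}{t-b+r}\leq CL.
\end{gather*}
Then $X(b,\hat b+r)\leq CLrD$, and the matrix $G$ of Lemma \ref{deltalma} satisfies $G\leq CLD$. We claim that each $U=U_k$ satisfies
\begin{gather}\label{right}
UD^{-1/2}=U'+U'',\qquad\|U'\|^2\leq CLr,\qquad\|U''\|_2^2\leq CLr\,(\beta_I^2+\delta_I).
\end{gather}
For $U_2$ take $U''=0$. The other two factors have the form $\tilde E^{1/2}S_v$ with $v\in\{b,\hat b\}$, $\tilde E\leq E$ and $\tilde E\leq S_v^{-1}$. Write
\begin{gather*}
S_v=X(v,\hat b+r)+X(\hat b+r,c)+S_c.
\end{gather*}
The first summand contributes to $U'$, since $\|\tilde E^{1/2}X(v,\hat b+r)^{1/2}\|\leq1$. The second contributes to $U''$, since by the Cauchy--Schwarz inequality and \eqref{trE},
\begin{align*}
\big\|\tilde E^{1/2}X(\hat b+r,c)D^{-1/2}\big\|_2^2&\leq L'\int_{\hat b+r}^c(t-b+r)\tr(E\Theta(t))\,\dd t\\
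&\leq L'\Big(4r\tr(ES_{\hat b+r})+\int_{\hat b+r}^c\tr(ES_t)\,\dd t\Big)\leq CLr\beta_I^2.
\end{align*}
The third summand vanishes if $c\geq1$. Otherwise Lemma \ref{deltalma} shows that $Q\coloneqq\tilde E^{1/2}S_cD^{-1/2}$ satisfies $Q^TQ\leq CLr(\Id+H')$ with $H'\geq0$ and $\tr H'\leq\delta_I$. So the squared singular values of $Q$ that exceed $2CLr$ have sum at most $2CLr\delta_I$. We put these into $U''$ and the others into $U'$. This proves \eqref{right}.

(4) \textit{Conclusion.} Since $S_{t_0}\leq\Sigma$, the estimate
\begin{gather*}
\|S_{t_0}^{1/2}P(U'+U'')\|_2\leq\|\Sigma^{1/2}P\|_2\,\|U'\|+\|S_{t_0}^{1/2}P\|\,\|U''\|_2
\end{gather*}
gives \eqref{cost2}. Since $\int_{t_0}^\infty\tilde w^{-1}\leq CLr$, the left side of \eqref{cost1} is at most
\begin{gather*}
C\sqrt{Lr}\,\big\|\Sigma^{1/2}TD^{-1/2}\big\|_2\leq CLr\,\beta_I\big(1+\beta_I+\sqrt{\delta_I}\big),
\end{gather*}
which gives \eqref{cost1}.

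Finally let $[a,b]\subset\mathcal L_n$. Then $V_I=PU$ with $U=X(a,b)^{1/2}$ and $P=S_a^{-1}U$, and $\|U\Theta_n^{-1/2}\|^2=3r$. We have $PP^T\leq S_{t_0}^{-1}$, and $PP^T\leq E$ by \eqref{resolvent}. Hence $\|\Sigma^{1/2}P\|_2^2\leq C(d+\beta_I^2)$, and the same two estimates apply.
\end{proof}

\subsection{Assembling the decomposition}
\begin{proof}[Proof of Lemma \ref{chainlma}]
(1) \textit{Choice of the grid.} For $n\geq2$ let $k_n$ be the number of $I\in\mathcal I$ with $|I|>\ell_n/32$ and $\inf I\in\mathcal L_{n-1}\cup\mathcal L_n$. Then $\ell_n\,\EE k_n\leq64(\ell_{n-1}+\ell_n)$. By Lemma \ref{deltalma} and Markov's inequality we can fix $\omega$ such that
\begin{gather}\label{grid}
\sum_{n\geq2}\ell_nk_n\leq C,\qquad\sum_{I\in\mathcal I}|I|\,\delta_I\leq CdL^2.
\end{gather}
Call a time \textit{bad} if it lies in $\mathcal B$ or in some $I$ with $\delta_I>R/100$. The bad times have measure at most $CdL^2/R$, which is at most $1/36$ if $C_0$ is large enough.

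Let $\mathcal G$ be the set of $n$ for which the middle third of $\mathcal L_n$ contains a time $t_n$ that is not bad. Then $\sum_{n\notin\mathcal G}\ell_n\leq1/12$. For $n\notin\mathcal G$ let $t_n$ be the midpoint of $\mathcal L_n$. For every $n$ let $I_n$ be the dyadic interval containing $t_n$ with $\ell_n/32<|I_n|\leq\ell_n/16$. The closure of $3I_n$ lies in $\mathcal L_n$.

(2) \textit{The quadruples.} Let $\mathcal J$ be the finite family of $I\in\mathcal I$ that contain $I_n$ for some $n\in\mathcal G$. All of them are regular. For $I\in\mathcal J$, the levels $n\in[K]$ with $I_n\subseteq I$ form an integer interval $[m(I),n(I)]$. For $n\in\mathcal G$, telescoping up to length one gives
\begin{gather}\label{telescope}
\Id=V_{I_n}+\sum_{I\in\mathcal J:\ m(I)\leq n\leq n(I)}T_I.
\end{gather}
Let $T$ be one of the nonzero matrices $T_I$ with $I\in\mathcal J$, or one of the matrices $V_{I_n}$ with $n\in\mathcal G$. Its range of levels is $[m(I),n(I)]$ in the first case and $[n,n]$ in the second. Write the matrix $D$ from Lemma \ref{costlma} as a finite convex combination $\sum_kc_k\theta_k\theta_k^T$ with $\theta_k\in B(b)$. The set $B(b)$ is contained in the body of the last level in the range. Put $x_k\coloneqq c_kTD^{-1}\theta_k$. Then
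\begin{gather}\label{rankone}
T=\sum_kx_k\theta_k^T,\qquad\sum_k|x_k|_\Theta\leq\big\|\Theta^{1/2}TD^{-1/2}\big\|_2\quad\text{for every }\Theta\geq0.
\end{gather}
The quadruples are these pairs $(x_k,\theta_k)$ together with the range of $T$. Now \eqref{identity} follows from \eqref{telescope}.

(3) \textit{The cost.} Let $m$ be the first level in the range of $T$, and let $I$ be its dyadic interval. At least one third of each $\mathcal L_n$ with $n\geq m$ lies to the right of $\inf I$. So by \eqref{rankone}, the contribution of $T$ to the first part of \eqref{cost} is at most three times the left side of \eqref{cost1}. By Lemma \ref{betalma} and \eqref{grid}, these contributions sum to at most $CdL^3$.

For the second part, \eqref{john}, \eqref{rankone} and $S_{\inf I}\geq\ell_m\Theta_m/3$ give
\begin{gather*}
\ell_m\sum_kh_m(x_k)\leq\sqrt{6d\,\ell_m}\,\big\|S_{\inf I}^{1/2}TD^{-1/2}\big\|_2.
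\end{gather*}
The sum of $\ell_m$ over all the matrices $T$ is at most $C$. Indeed, the matrices $V_{I_n}$ contribute at most $1$. An interval $I\in\mathcal J$ with $m(I)=n\geq2$ is counted by $k_n$, so \eqref{grid} applies. There are at most $\log_2(32/\ell_1)$ intervals with $m(I)=1$. By the Cauchy--Schwarz inequality, \eqref{cost2}, Lemma \ref{betalma} and \eqref{grid}, the second part of \eqref{cost} is therefore at most $C\sqrt d\,\sqrt{dL^3}$. Since $C_0$ is now fixed, $L$ is at most a universal multiple of $\log(2d)$, and \eqref{cost} follows.
\end{proof}

\end{document}
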